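# POD bases of time derivatives for one-dimensional semilinear heat equations with incompatible analytic data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which functions are generated by the time derivatives of a few trajectories with constant controls. These are the snapshots of a recent proper orthogonal decomposition (POD) method for infinite horizon control problems. Our model is a Dirichlet heat equation on $(0,1)$ with a polynomial reaction term. The data are holomorphic near the closed square with diagonal $[0,1]$ and violate the first-order compatibility condition at the endpoints.

For symmetric data, the snapshots on a short time interval generate a closed subspace of finite codimension in a Bergman–Sobolev space that does not depend on the equation. On any interval $[0,T]$ where the trajectories are bounded, the eigenvalues of the continuous POD have the exact order $k^{-3/2}e^{-\pi\sqrt{3k}}$. Without symmetry the same holds, with $k/2$ in place of $k$, if two trajectories have linearly independent incompatibilities.

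After finitely many fixed polynomials are added, the POD spaces approximate that space optimally up to a constant. For the dissipative cubic reaction, the reduced value function then converges on the reachable set at least like a power of the first neglected eigenvalue. For a standard test problem, no polynomials are needed once enough constant controls are used.

## 1 Introduction

Dynamic programming can be applied to a parabolic control problem only after a drastic reduction of dimension, and POD is a common way to obtain one. The basis is computed before the optimal control is known. It is therefore used on trajectories that are not among the snapshots.

This work starts from the method of de Frutos, García-Archilla and Novo [6], which modifies that of [2] by taking time derivatives as snapshots. The first test in both references is

$$y_t=\varepsilon y_{xx}+\mu(y-y^3)+u(t)b,\qquad y(t,0)=y(t,1)=0,\qquad y(0,x)=b(x)=2x(1-x),\tag{1}$$

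with $\varepsilon=1/10$ and $\mu=1$. The snapshots come from the three constant controls $-1,0,1$, and a very small basis gives accurate results. The theory does not account for this. The bounds in [6, Lemmas 5 and 6] contain the distance from the optimal trajectory to the snapshots, which does not decrease when modes are added. They also contain the POD eigenvalues, whose decay is not estimated. We therefore ask what space these snapshots generate and how large their eigenvalues are.

For linear systems, the time derivative of a step response is an impulse response, and the correlation operator is a controllability Gramian [17]. Upper bounds of the form $Ce^{-c\sqrt k}$ for the eigenvalues of such Gramians are proved in [9]. Logarithmic asymptotics for related Hankel matrices go back to [22]. Error estimates for linear-quadratic control are given in [13].

For nonlinear equations, the quality of a basis computed from non-optimal controls is a recognized difficulty, see [8]. In [14] the basis is optimized together with the control. The authors of [16] add snapshots from a second simplified Newton step, and the remainder of the Newton iteration stays in their bounds. The reuse of a basis at nearby parameter values is studied in [15]. We know of no earlier determination of the exact order of the POD eigenvalues of a nonlinear parabolic problem such as (1). Nor do we know of a convergence rate, valid for all controls, for a basis taken from finitely many of its constant-control trajectories.

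Our answer rests on a feature of (1) that is usually a nuisance. The initial velocity $y_t(0,\cdot)$ equals $-4\varepsilon$ at the endpoints, whereas $y_t$ vanishes there for $t>0$. We show that this corner singularity determines the span of the snapshots, and that everything else in the equation is a compact perturbation. Under the analyticity and incompatibility hypotheses of Section 2 we prove the following.

- On a short time interval, the snapshots generate a closed subspace of finite codimension in a fixed space $Z$ of holomorphic functions (Theorem 2).
- The eigenvalues satisfy
$$\lambda_k\asymp k^{-3/2}\exp\big(-\pi\sqrt{3k/\kappa}\big),$$
with $\kappa=1$ in the symmetric case and $\kappa=2$ in the case of two independent incompatibilities (Theorem 3). The diffusion coefficient, the reaction, the final time and the number of trajectories affect only the multiplicative constants. This applies to the three trajectories used for (1).
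- With a fixed finite-dimensional space $W$ of polynomials added, the POD spaces attain the Kolmogorov widths of the unit ball of $Z$ up to a constant (Theorem 3).
- For the reaction in (1) and any positive discount, these spaces give the value function on the reachable set with error at most $C\lambda_{r+1}^\theta$, for some $\theta>0$ (Theorem 5). No distance to the snapshots appears.
- For (1) one can take $W=\{0\}$ in two situations. The uncontrolled trajectory alone suffices for all $\mu>0$ outside a discrete set (Theorem 4). For every $\varepsilon,\mu>0$, any sufficiently large finite set of constant controls in $[-1,1]$ suffices (Theorem 6).

We work with the POD that is continuous in time and space. Discrete snapshot times are discussed in Remark 2, and the discretization of the Hamilton–Jacobi–Bellman equation is not considered. The constants, $\theta$ and $W$ are not explicit. In particular, we do not decide whether $W=\{0\}$ is possible for exactly $\mu=1$ and the controls $-1,0,1$.

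The main external tool is the description of the reachable space of the heat equation by Hartmann and Orsoni [11]. The idea of restricting the heat semigroup to that space and solving semilinear equations there is from [3]; see also [4]. The eigenvalue bounds use results of Ganelius [7] and of Fisher and Micchelli [5].

Section 2 contains the hypotheses and the function spaces. In Section 3 we analyze the snapshots, the eigenvalues and the reduced control problem. Section 4 treats (1) and two counterexamples, and Section 5 gives conclusions.

## 2 Model problem and preliminary results

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,1)$. The letters $c,C$ denote positive constants that may depend on the data. The notation $a_k\asymp b_k$ means $cb_k\le a_k\le Cb_k$ for all $k\ge1$. Let

$$D=\{x\in\mathbb C:\ |\operatorname{Re}x-\tfrac12|+|\operatorname{Im}x|<\tfrac12\},$$

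and let $\mathcal O$ be the set of functions that are holomorphic near $\overline D$ and real on $[0,1]$. A function is *symmetric* if $\phi(1-x)=\phi(x)$.

Consider

$$y_t=\varepsilon y_{xx}+F(y)+u(t)b,\qquad y(t,0)=y(t,1)=0,\qquad y(0,\cdot)=y_0.\tag{2}$$

The snapshots are taken on $[0,T]$ from the solutions $y^\nu$ with initial states $y_0^\nu$ and constant controls $u^\nu\in\mathbb R$, $\nu=1,\dots,p$. Let $\mathbf c^\nu\in\mathbb R^2$ consist of the values at $x=0$ and $x=1$ of the initial velocity $\varepsilon(y_0^\nu)''+F(y_0^\nu)+u^\nu b$. The following hypotheses are in force throughout.

- We have $\varepsilon>0$ and $F(y)=\sum_{j=1}^dF_j(x)y^j$ with $F_j\in\mathcal O$. We write $F'$ for $\partial F/\partial y$.
- The function $b$ and all initial states belong to $\mathcal O$, and the initial states vanish at $0$ and $1$.
- The solutions $y^\nu$ are bounded on $[0,T]\times[0,1]$.
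- One of two incompatibility conditions holds.
  - **(I1)** The $F_j$, $b$ and all initial states are symmetric, and some $\mathbf c^\nu$ is nonzero. We then set $\kappa=1$.
  - **(I2)** The vectors $\mathbf c^\nu$ span $\mathbb R^2$. We then set $\kappa=2$.

In all proofs we rescale time so that $\varepsilon=1$. We denote by $A=\partial_x^2$ the Dirichlet Laplacian. Function spaces are complex; real approximations of real functions are obtained by taking real parts.

Let $Y$ be the space of holomorphic functions in the Sobolev space $H^2(D)$. Its norm is equivalent to $|\phi(0)|+|\phi(1)|+\|\phi''\|_{L^2(D)}$. Since $D$ is a planar Lipschitz domain, $Y$ is a Banach algebra embedded in $C(\overline D)$, and restriction maps it boundedly into $H^{3/2}(0,1)$. Set

$$X=\{\phi\in Y:\phi(0)=\phi(1)=0\},\qquad X_\pm=\{\phi\in X:\phi(1-x)=\pm\phi(x)\}.$$

We put $Z=X_+$ under (I1) and $Z=X$ under (I2). By dilation about $1/2$ and Runge's theorem, the polynomials in each of these spaces are dense in it.

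For $\tau>0$ and $w=(w_0,w_1)\in L^2(0,\tau)^2$, define

$$\Phi_\tau w=\int_0^\tau e^{tA}\big(w_0(t)(1-x)+w_1(t)x\big)\,dt\in H_0^1(0,1).$$

Then $-(\Phi_\tau w)''$ is the state at time $\tau$ of the heat equation started from zero with boundary values $w(\tau-t)$. By [11, Corollary 1.10], these states are exactly the holomorphic functions in $L^2(D)$. Together with the closed graph theorem, this gives the following statement.

**Theorem 1** (Hartmann and Orsoni)**.** *For every $\tau>0$, the operator $\Phi_\tau$ is bounded from $L^2(0,\tau)^2$ onto $X$.*

By reflection, $w\mapsto\Phi_\tau(w,\pm w)$ maps $L^2(0,\tau)$ onto $X_\pm$. Part (a) of the next lemma is a case of a result in [3]; we include the short proof.

**Lemma 1.** *Let $0<t\le\tau\le1$.*

(a) *$e^{tA}$ restricts to a strongly continuous semigroup on $X$.*

(b) *If $h\in L^1(0,\tau;Y)$ and $h(\cdot,0),h(\cdot,1)\in L^2(0,\tau)$, then $t\mapsto\int_0^te^{(t-s)A}h(s)\,ds$ is continuous in $X$, with norm at most*
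$$C\big(\|h\|_{L^1(0,t;Y)}+\|h(\cdot,0)\|_{L^2(0,t)}+\|h(\cdot,1)\|_{L^2(0,t)}\big).$$

(c) *For $\phi\in Y$,*
$$\|e^{tA}\phi\|_Y\le Ct^{-1}\|\phi\|_Y,\qquad \|\partial_xe^{tA}\phi\|_{L^2(D)}\le Ct^{-1/2}\|\phi\|_Y.$$

*Proof.* Write $\phi\in X$ as $\Phi_1w$ with $\|w\|_{L^2}\le C\|\phi\|_Y$, and extend $w$ by zero. Then $e^{tA}\phi=\Phi_2(w(\cdot-t))$, and (a) follows from the continuity of translations in $L^2$.

For (b), split $h(s)$ into its affine interpolant at $0,1$ and an element of $X$. Apply Theorem 1 to the first part and (a) to the second.

By the same splitting and reflection, it suffices to prove (c) for $\phi=1-x$. With $G(t,x)=(4\pi t)^{-1/2}e^{-x^2/(4t)}$, Poisson summation gives

$$\partial_xe^{tA}(1-x)=-1+2\sum_{n\in\mathbb Z}G(t,x+2n).$$

For $x\in D$ and $n\ne0$ we have $\operatorname{Re}(x+2n)^2\ge(2|n|-1)^2$. The sum over $n\neq0$ and its derivative are therefore uniformly bounded. Finally, $|G|\le Ct^{-1/2}$ on $D$, and

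$$\|G_x(t,\cdot)\|_{L^2(D)}^2\le Ct^{-3}\int_0^1\varrho^3\int_{-\pi/4}^{\pi/4}e^{-\varrho^2\cos(2\vartheta)/(2t)}\,d\vartheta\,d\varrho\le Ct^{-2},$$

because the inner integral is at most $Ct/\varrho^2$. $\square$

In Lemmas 2 and 3 we allow $u$ to be complex and $F$ to be multiplied by a complex number $\mu$, with $|u|,|\mu|<M$. The constants depend on $u$ and $\mu$ only through $M$.

**Lemma 2.** *For all sufficiently small $T_0>0$ and every measurable $u$ with $|u|<M$, the solution of (2) belongs to $C([0,T_0];X)$ and satisfies*

$$\|y(t)-y_0\|_Y\le C\sqrt t.\tag{3}$$

*For constant $u$, it depends holomorphically on $(u,\mu)$ in that space.*

*Proof.* The equation is equivalent to

$$y(t)=y_0+\int_0^te^{(t-s)A}\big(y_0''+F(y(s))+u(s)b\big)\,ds.\tag{4}$$

By Lemma 1(b), the integral operator maps $L^\infty(0,t;Y)$ into $C([0,t];X)$ with norm at most $C\sqrt t$. Since $Y$ is an algebra, (4) is a contraction on the unit ball about $y_0$ when $T_0$ is small. This proves existence and (3). The iterates are holomorphic in the parameters and converge uniformly. $\square$

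## 3 POD approximation based on time derivatives

### 3.1 The space generated by the snapshots

The snapshot operator is

$$S:L^2(0,T)^p\to L^2(0,1),\qquad Sw=\sum_{\nu=1}^p\int_0^Tw_\nu(t)\,y_t^\nu(t)\,dt.$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $SS^*$, with real orthonormal eigenfunctions $\varphi_k$. The POD space is $\mathcal V^r=\operatorname{span}\{\varphi_1,\dots,\varphi_r\}$. For $T_0\le T$ as in Lemma 2, let $S_0$ be the restriction of $S$ to weights supported in $[0,T_0]$.

The following lemma separates the corner singularity from the rest of a trajectory.

**Lemma 3.** *Let $y$ solve (2) with $\varepsilon=1$ and constant $u$. Let $\mathbf c$ be the pair of endpoint values of $q_0=y_0''+F(y_0)+ub$, and let $\bar V=\int_0^1F'(y_0)\,dx$. Then*

$$\int_0^{T_0}w(t)\,y_t(t)\,dt=\Phi_{T_0}\big(e^{\bar Vt}w\,\mathbf c\big)+Kw,\tag{5}$$

*where $K:L^2(0,T_0)\to X$ is compact. The operator on the left depends holomorphically on $(u,\mu)$ in the operator norm.*

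*Proof.* Put $V(t)=F'(y(t))$ and $V_0=V(0)$. Taking difference quotients in (4) shows that $q=y_t$ is the mild solution in $L^2(0,1)$ of

$$q_t=Aq+Vq,\qquad q(0)=q_0.$$

The bound $Ct^{-1}$ of Lemma 1(c) is not integrable, so we cannot treat $Vq$ directly as a source in $X$. We first remove the effect of $V_0$, using the leading term of the classical transformation operator for a Sturm–Liouville potential.

Let $\psi$ solve the heat equation with homogeneous Neumann conditions and initial value $\psi_0(x)=\int_0^xq_0$. Then $\psi_x=e^{tA}q_0$, and $\psi$ is bounded for $x\in[0,1]$. By Lemma 1(c),

$$\|\psi(t)\|_Y\le Ct^{-1/2}.\tag{6}$$

Define

$$a(x)=\frac12\int_0^x(\bar V-V_0),\qquad Q(t)=e^{\bar Vt}\big(e^{tA}q_0+a\psi(t)\big).$$

The function $a$ is holomorphic near $\overline D$ and $a(0)=a(1)=0$, so $Q$ satisfies the Dirichlet conditions. We have $(\partial_t-\partial_x^2)(a\psi)=-2a'e^{tA}q_0-a''\psi$. Hence the residual $R=Q_t-Q_{xx}-VQ$ is

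$$R=e^{\bar Vt}\Big[(V_0-V)\,e^{tA}q_0+\big((\bar V-V)a-a''\big)\psi\Big].$$

By (3), $\|V(t)-V_0\|_Y\le C\sqrt t$. Lemma 1(c) and (6) then give $\|R(t)\|_Y\le Ct^{-1/2}$. At the endpoints $R=-e^{\bar Vt}a''\psi$, which is bounded. Thus Lemma 1(b) applies to $R$.

The difference $\rho=q-Q$ satisfies

$$\rho(t)=-e^{tA}(a\psi_0)+\int_0^te^{(t-s)A}\big(V(s)\rho(s)-R(s)\big)\,ds.$$

Here $a\psi_0\in X$, and $V\in C([0,T_0];Y)$ acts on $X$ by multiplication. This linear Volterra equation therefore has a solution in $C([0,T_0];X)$. By uniqueness in $L^2(0,1)$, that solution is $\rho$.

Write $q_0$ as its affine interpolant plus $\tilde q\in X$. Then (5) holds with

$$Kw=\int_0^{T_0}w(t)\big(e^{\bar Vt}e^{tA}\tilde q+\rho(t)\big)\,dt+a\Psi,\qquad \Psi=\int_0^{T_0}w(t)e^{\bar Vt}\psi(t)\,dt.$$

The first term has a continuous $X$-valued kernel, so it is a Hilbert–Schmidt operator. For the second, $|\Psi(0)|\le C\|w\|_{L^2}$. Moreover $\Psi'=\int_0^{T_0} we^{\bar Vt}e^{tA}q_0\,dt$ satisfies $\|\Psi'\|_Y\le C\|w\|_{L^2}$, by Theorem 1 and Lemma 1(a). So $w\mapsto\Psi$ is bounded into $H^3(D)$, and hence compact into $Y$. This proves that $K$ is compact.

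All these bounds are uniform in the parameters. For $w\in C_c^\infty(0,T_0)$, the left side of (5) equals $-\int w'y\,dt$, which is holomorphic by Lemma 2. By density the operator is strongly holomorphic, and therefore holomorphic in norm. $\square$

**Theorem 2.** *Under the hypotheses of Section 2, and for every sufficiently small $T_0>0$, the operator $S_0$ is bounded into $Z$. Its range is closed and has finite codimension in $Z$.*

*Proof.* Under (I1) the trajectories are symmetric, so $S_0$ takes values in $Z$ in both cases. By Lemma 3 it differs by a compact operator from

$$w\mapsto\Phi_{T_0}\Big(\sum_\nu e^{\bar V_\nu t}w_\nu\,\mathbf c^\nu\Big).$$

Under (I2) the sum ranges over all of $L^2(0,T_0)^2$. Under (I1) it ranges over all pairs with equal components. By Theorem 1 the displayed operator is onto $Z$, so it has a bounded right inverse $E$. Then $S_0E$ is the identity plus a compact operator, and its range is closed and of finite codimension. Every larger subspace has the same two properties. $\square$

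Since polynomials are dense, there is a finite-dimensional space $W\subset Z$, spanned by real polynomials, such that

$$Z\subset\operatorname{Ran}S+W.\tag{7}$$

We fix such a space and set $\mathcal U^r=\mathcal V^r+W$. We call the snapshots *complete* if $Z\subset\operatorname{Ran}S$. In that case we take $W=\{0\}$, so that $\mathcal U^r$ is the POD space itself.

### 3.2 The exact order of the eigenvalues

Let $d_n(Z)$ be the Kolmogorov $n$-width in $L^2(0,1)$ of the unit ball of $Z$. It equals the $(n+1)$st singular value of the embedding. We use two published results.

The first is due to Ganelius [7]; see [21, Theorem 2.6]. For every $n$ there are $a_1,\dots,a_n\in(0,1)$ such that

$$\max_{0\le s\le1}s^{3/4}\prod_{i=1}^n\Big|\frac{s-a_i}{s+a_i}\Big|\le Ce^{-\frac\pi2\sqrt{3n}}.\tag{8}$$

The second is due to Fisher and Micchelli [5]. Let $\varpi$ be a finite positive measure on a compact subset of the unit disc. The $n$-width in $L^2(\varpi)$ of the holomorphic functions bounded by $1$ equals the infimum of $\|B\|_{L^2(\varpi)}$ over Blaschke products $B$ of degree at most $n$.

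**Lemma 4.** *We have $d_n(Z)^2\asymp n^{-3/2}\exp\big(-\pi\sqrt{3n/\kappa}\big)$.*

*Proof.* The splitting $X=X_+\oplus X_-$ is orthogonal in both $Y$ and $L^2(0,1)$. The singular values for $X$ are thus obtained by merging those for $X_+$ and $X_-$. It suffices to prove, for large $n$, that

$$d_n(X_\pm)\asymp\omega_n:=n^{-3/4}e^{-\frac\pi2\sqrt{3n}}.$$

We shall use that, for each fixed $L$,

$$\omega_{n+m}\asymp\omega_n\qquad\text{uniformly for }0\le m\le L\sqrt n.\tag{9}$$

*Upper bound.* By Theorem 1, the embedding of $X_\pm$ factors boundedly through $w\mapsto\phi=\Phi_1(w,\pm w)$. Let

$$\hat w(\xi)=\int_0^1w(t)e^{-\pi^2\xi t}\,dt.$$

This function belongs to the Hardy space $\mathcal H^2$ of the right half-plane, with norm at most $C\|w\|_{L^2}$. The sine coefficients of $\phi$ are

$$(\phi,\sin j\pi x)=\frac{1\mp(-1)^j}{j\pi}\,\hat w(j^2).$$

Put $m=\lceil\sqrt n\rceil$, and let $B$ be the Blaschke product of the half-plane with zeros $m^2/a_i$. Taking $s=m^2/j^2$ in (8) gives

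$$|B(j^2)|^2\le C(j/m)^3e^{-\pi\sqrt{3n}},\qquad j\ge m.$$

Require that $\hat w(j^2)=0$ for $j\le m$ and that $\hat w=Bh$ with $h\in\mathcal H^2$. These are at most $n+m$ linear conditions, and $\|h\|_{\mathcal H^2}=\|\hat w\|_{\mathcal H^2}$. For such $w$,

$$\|\phi\|^2\le Cm^{-3}e^{-\pi\sqrt{3n}}\sum_{j>m}j\,|h(j^2)|^2\le C\omega_n^2\|w\|_{L^2}^2.$$

The last step is Carleson's embedding theorem, which applies because $\sum_{j^2\le\xi}j\le\xi$. Hence $d_{n+m}(X_\pm)\le C\omega_n$, and (9) gives the upper bound.

*Lower bound.* Put $N=\sqrt n\ge5$, $\beta=\pi/4+1/N$ and $m=\lceil6N\rceil$. The function $B_0(s)=\tanh(\pi s/(4\beta))$ maps the strip $\Sigma=\{|\operatorname{Im}s|<\beta\}$ conformally onto the unit disc. For $h$ holomorphic in $\Sigma$ with $|h|\le1$, define

$$f(s)=\frac{\sqrt N}{s+iN}\,B_0(s)^mh(s),\qquad \chi_h(x)=x\,f(-\log x).$$

The $L^2$ norms of $f$ on horizontal lines in $\Sigma$ are bounded by an absolute constant. Its Fourier transform therefore satisfies $\int e^{2\beta|\xi|}|\hat f|^2\,d\xi\le C$. Since $\chi_h''(x)=x^{-1}(f''-f')(-\log x)$, Plancherel's theorem gives

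$$\|\chi_h''\|^2_{L^2(D)}\le\int_{|\operatorname{Im}s|<\pi/4}|f''-f'|^2=C\int(\xi^4+\xi^2)\frac{\sinh(\pi\xi/2)}{\xi}|\hat f|^2\,d\xi\le CN^3.$$

Here we used $(1+|\xi|)^3e^{-2|\xi|/N}\le CN^3$. Also $\chi_h(0)=\chi_h(1)=0$. Consequently

$$\phi_h(x)=\chi_h(x)\pm\chi_h(1-x)\in X_\pm,\qquad\|\phi_h\|_Y\le Cn^{3/4}.$$

On $[0,\log2]$ we have $|B_0|\le\tanh(\log2)=3/5$. Hence $|\phi_h-\chi_h|\le(3/5)^m$ on $(0,1/2]$.

Let $\Lambda=\pi N/\sqrt3$ and $I=[\log2,\log2+\Lambda]$. Then

$$\int_{\{-\log x\in I\}}|\chi_h|^2\,dx=\int_I|h|^2\,d\varpi,\qquad d\varpi=\frac N{s^2+N^2}|B_0|^{2m}e^{-3s}\,ds.$$

Restricting to this interval and applying the Fisher–Micchelli theorem, transferred to $\Sigma$, we obtain

$$Cn^{3/4}d_n(X_\pm)\ge\inf_B\|B\|_{L^2(\varpi)}-(3/5)^m,\tag{10}$$

where $B$ ranges over the Blaschke products of $\Sigma$ of degree at most $n$.

We bound the infimum as in Newman's argument [18]. If $B_\zeta$ is a single Blaschke factor with zero $\zeta$, then $-\log|B_\zeta|$ is the Green function of $\Sigma$. Its integral over $\mathbb R$ is the Green potential of that line, namely $\pi(\beta-|\operatorname{Im}\zeta|)\le\pi\beta$. Since $N/(s^2+N^2)\ge c/\Lambda$ on $I$, Jensen's inequality gives

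$$\|B\|^2_{L^2(\varpi)}\ge c\exp\Big(-\frac{3\Lambda}2-\frac{2\pi\beta(n+m)}\Lambda\Big)\ge c\,e^{-\pi\sqrt{3n}}.$$

As $6\log(5/3)>3>\pi\sqrt3/2$, the last term in (10) is negligible. Thus $d_n(X_\pm)\ge c\,\omega_n$. $\square$

**Theorem 3.** *Under the hypotheses of Section 2,*

$$\lambda_k\asymp k^{-3/2}\exp\big(-\pi\sqrt{3k/\kappa}\big).\tag{11}$$

*Moreover,*

$$\sup_{\phi\in Z,\ \|\phi\|_Y\le1}\operatorname{dist}_{L^2}(\phi,\mathcal U^r)\asymp\sqrt{\lambda_{r+1}}\asymp d_r(Z).\tag{12}$$

*Proof.* The numbers $\sqrt{\lambda_k}$ are the singular values of $S$. Let $J$ be the codimension in Theorem 2. The embedding of $\operatorname{Ran}S_0\subset Z$ in $L^2(0,1)$ factors boundedly through $S$. Hence $d_{k+J-1}(Z)\le C\sqrt{\lambda_k}$.

For the opposite bound, the maps $t\mapsto y^\nu(t)\in H_0^1(0,1)$ are real analytic near $[T_0,T]$, because the nonlinearity is analytic [12, Section 3.4]. On that interval, $y_t^\nu$ is within $Ce^{-cm}$ of a polynomial in $t$ of degree less than $m$. The contribution of $[T_0,T]$ to $S$ is thus within $Ce^{-cm}$ of an operator of rank at most $pm$. Since $S_0$ is bounded into $Z$,

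$$\sqrt{\lambda_{k+pm}}\le Cd_{k-1}(Z)+Ce^{-cm}.$$

Take $m=\lceil L\sqrt k\rceil$ with $L$ large and fixed. Lemma 4 and (9) give (11).

By (7) and the closed graph theorem, every $\phi\in Z$ can be written as

$$\phi=Sw+\phi_W,\qquad\phi_W\in W,\qquad\|w\|_{L^2}\le C\|\phi\|_Y.\tag{13}$$

Since $\operatorname{dist}_{L^2}(Sw,\mathcal V^r)\le\sqrt{\lambda_{r+1}}\|w\|_{L^2}$, the supremum in (12) is at most $C\sqrt{\lambda_{r+1}}$. It is at least $d_{r+\dim W}(Z)\asymp d_r(Z)$. $\square$

**Remark 1.** The space $Z$ does not depend on $\varepsilon$, $F$ or $b$. By (12), a basis computed for one equation and supplemented by $W$ approximates the short-time snapshot operator of any other equation of the same type, (I1) or (I2), with the best possible order.

Under (I2), Theorems 2 and 3 also hold with a convection term $-\gamma y_x$, which must then be included in the initial velocity. The substitution $y=e^{\gamma x/(2\varepsilon)}\tilde y$ removes that term, and it is an automorphism of both $X$ and $L^2(0,1)$.

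**Remark 2.** In [6] the time means of the states are added to the snapshots. They belong to $H^2\cap H_0^1$, can only enlarge the range of $S$, and change $SS^*$ by a positive operator of rank at most $p$. Theorems 3–6 are unaffected.

Suppose next that the derivatives are sampled at $t_j=j\Delta t$, $j\ge1$, with weights $\Delta t$. This replaces $y^\nu_t(t)$ by $y_t^\nu(t_j)$ on $(t_{j-1},t_j]$. The sine coefficients of $q_0$ are $O(1/j)$, so Duhamel's formula gives $\|y_t^\nu\|_{H^1}\le Ct^{-1/4}$ and then $\|y^\nu_{tt}\|\le Ct^{-3/4}$. It follows that $S$ changes by $O(\Delta t^{3/4})$ in norm. Each $\sqrt{\lambda_k}$ changes by at most that amount, and the upper bound in (12) becomes $C(\sqrt{\lambda_{r+1}}+\Delta t^{3/4})$.

### 3.3 Complete sets of snapshots

If the snapshots of the heat equation excite every relevant sine mode, the space $W$ is needed only for exceptional strengths of the reaction.

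**Theorem 4.** *Replace $F$ by $\mu F$, keeping the other data fixed. Assume that, for every $j\ge1$ with $\sin j\pi x\in Z$, there is a $\nu$ such that*

$$\big(\varepsilon(y_0^\nu)''+u^\nu b,\ \sin j\pi x\big)\ne0.\tag{14}$$

*Then the snapshots are complete for every real $\mu$ for which the hypotheses of Section 2 hold, with at most finitely many exceptions in each bounded interval.*

*Proof.* Fix a large $M$ and a corresponding $T_0\le T$. For complex $|\mu|<M$ set

$$\mathcal S(\mu)w=S_0\big((e^{-\bar V_\nu t}w_\nu)_\nu\big).$$

The vectors $\mathbf c^\nu$ do not depend on $\mu$. By Lemma 3, $\mathcal S(\mu)$ is holomorphic and $\mathcal S(\mu)-\mathcal S(0)$ is compact.

We claim that $\mathcal S(0)$ is onto $Z$. Its range is closed by Theorem 2. Let $\ell\in Z'$ vanish on it, and put $q_0^\nu=(y_0^\nu)''+u^\nu b$. For $0<t<T_0$,

$$0=\ell(e^{tA}q_0^\nu)=2\sum_{j:\ \sin j\pi x\in Z}e^{-\pi^2j^2t}\,(q_0^\nu,\sin j\pi x)\,\ell(\sin j\pi x).$$

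Since $\|\sin j\pi x\|_Y\le Ce^{Cj}$, this Dirichlet series converges for all $t>0$, and all its coefficients must vanish. By (14), $\ell$ vanishes on every sine in $Z$. Hence $\ell(e^{tA}\phi)=0$ for $\phi\in Z$ and $t>0$. Lemma 1(a) gives $\ell=0$, which proves the claim.

Let $E$ be a bounded right inverse of $\mathcal S(0)$. Then $\mathcal S(\mu)E=I+K(\mu)$, where $K(\mu)$ is compact and holomorphic and $K(0)=0$. By the analytic Fredholm theorem [19, Theorem VI.14], this operator is invertible outside a set with no accumulation point in $|\mu|<M$. Since $M$ is arbitrary, the result follows. $\square$

### 3.4 Error analysis of the POD control problem

In this subsection $F(y)=\mu(y-y^3)$ with $\mu>0$. The admissible controls are all measurable functions with values in a compact interval $U_{\rm ad}$. Fix an initial state $y_0$ as in Section 2; it need not be one of the $y_0^\nu$. Let $\mathcal R$ be the set of states reached from $y_0$ at any time $t\ge0$ with any admissible control. The maximum principle bounds $\mathcal R$ in $L^\infty(0,1)$, and parabolic regularity then bounds it in $C^{1,1/2}[0,1]$.

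Let $\lambda>0$. Let $g:L^2(0,1)\times U_{\rm ad}\to\mathbb R$ be continuous, and Lipschitz in its first argument on bounded sets, uniformly in the second. An example is the cost $\|y\|^2+u^2/100$ used in [6]. For the trajectory $y$ starting at $z\in\mathcal R$, set

$$J(z,u)=\int_0^\infty g(y(t),u(t))e^{-\lambda t}\,dt,\qquad v(z)=\inf_uJ(z,u).$$

The reduced state $y^r(t)\in\mathcal U^r$ starts at the $L^2$ projection $P^rz$ and solves

$$(y^r_t,\varphi)+\varepsilon(y^r_x,\varphi_x)=(F(y^r)+ub,\varphi),\qquad\varphi\in\mathcal U^r.\tag{15}$$

It defines $J^r(P^rz,u)$ and $v^r(P^rz)$ in the same way.

We do not know that controlled states remain in $Z$ for large times. They do remain holomorphic in a truncated square

$$D_t=\{x\in D:(\operatorname{Im}x)^2<t\}.$$

The proof combines a contour deformation, as in [20], with a domain that grows like $\sqrt t$, as in [10].

**Lemma 5.** *There is $\tau\in(0,1/4)$ such that the elements of $\mathcal R$ are holomorphic and uniformly bounded in $D_\tau$.*

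*Proof.* We first show that, for $0<s<t\le1$ and $\phi$ bounded and holomorphic in $D_s$,

$$\|e^{(t-s)A}\phi\|_{L^\infty(D_t)}\le C(t-s)^{-1/2}\|\phi\|_{L^\infty(D_s)}.\tag{16}$$

We start from

$$e^{(t-s)A}\phi(x)=\sum_{n\in\mathbb Z}\int_0^1\big[G(t-s,x-\xi+2n)-G(t-s,x+\xi+2n)\big]\phi(\xi)\,d\xi.$$

For $x=x_1+ix_2\in D_t$, put $\varrho=\sqrt{s/t}$ and $x'=x_1+i\varrho x_2\in D_s$. Since $D_s$ is convex, we may integrate along $[0,x']\cup[x',1]$. On the first segment $\xi=\vartheta x'$ with $0\le\vartheta\le1$. Using $|x_2|\le x_1$,

$$\operatorname{Re}(x-\xi)^2\ge-x_2^2\big[(1-\vartheta\varrho)^2-(1-\vartheta)^2\big]\ge-2t(1-\varrho)\ge-2(t-s).$$

The second segment is handled by reflection. Every other argument of $G$ has the form $\zeta+j$, with $\zeta\in2\overline D$ and an integer $j\ne-1$. For these, $\operatorname{Re}(\zeta+j)^2\ge(|j+1|-1)^2$. Summing proves (16).

For data given only on the real interval, $|G(t,x_1+ix_2)|=e^{x_2^2/(4t)}G(t,x_1)$ gives

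$$\|e^{tA}\phi\|_{L^\infty(D_t)}\le e^{1/4}\|\phi\|_{L^\infty(0,1)}.$$

Now start the equation at any element of $\mathcal R$. Consider Duhamel's formula in the space of bounded continuous functions on $\{0<t\le\tau,\ x\in D_t\}$ that are holomorphic in $x$. By the two estimates it is a contraction on a fixed ball, for a small $\tau$ independent of the starting point and the control. For real $x$ its fixed point is the solution. This covers all states reached at times $t\ge\tau$. After decreasing $\tau$ if necessary, Lemma 2 covers the earlier ones. $\square$

**Lemma 6.** *There is $\theta_1>0$ such that*

$$E_r:=\sup_{z\in\mathcal R}\operatorname{dist}_{H^1}(z,\mathcal U^r)\le C\lambda_{r+1}^{\theta_1}.$$

*Proof.* The operator $S$ is bounded into $H^{3/2}\cap H_0^1$. On $[0,T_0]$ this follows from Theorem 2. On $[T_0,T]$ the functions $y_t^\nu$ are bounded in $H^2\cap H_0^1$. In particular $\mathcal U^r\subset H_0^1$.

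In (13), let $w^\perp$ be the part of $w$ orthogonal to the first $r$ right singular vectors of $S$. Then $\phi-Sw^\perp\in\mathcal U^r$, and interpolation gives

$$\operatorname{dist}_{H^1}(\phi,\mathcal U^r)\le C\|Sw^\perp\|^{1/3}\|Sw^\perp\|_{H^{3/2}}^{2/3}\le C\lambda_{r+1}^{1/6}\|\phi\|_Y,\qquad\phi\in Z.\tag{17}$$

We now approximate $z\in\mathcal R$ by elements of $Z$. For $0<\delta\le1/2$, let

$$z_\delta(x)=z\big(\tfrac12+(1-\delta)(x-\tfrac12)\big).$$

The $C^{1,1/2}$ bound gives $\|z-z_\delta\|_{C^1[0,1]}\le C\delta^{1/2}$. Represent $z_\delta$ by the Cauchy integral over the boundary of the hexagon $\frac12+(1+\delta)(D_\tau-\frac12)$. By Lemma 5, $z_\delta$ is uniformly bounded there.

The four oblique sides are at distance at least $c\delta$ from $D$. Their contribution $\phi_1$ satisfies $\|\phi_1\|_Y\le C\delta^{-3}$.

The contribution of the two horizontal sides is holomorphic and uniformly bounded in $|\operatorname{Im}x|<\sqrt\tau/2$. Its Chebyshev series on $[0,1]$, truncated at degree $n$, has $C^1[0,1]$ error at most $Ce^{-cn}$ and $Y$ norm at most $Ce^{Cn}$. Choose $n=\lceil c^{-1}\log(1/\delta)\rceil$, and call this polynomial $\phi_2$.

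Subtract from $\phi_1+\phi_2$ its affine interpolant, which is $O(\delta^{1/2})$. Under (I1), also take the symmetric part. We obtain $\phi\in Z$ with

$$\|z-\phi\|_{H^1}\le C\delta^{1/2},\qquad\|\phi\|_Y\le C\delta^{-L},$$

where $L$ is independent of $z$ and $\delta$. By (17), $E_r\le C(\delta^{1/2}+\lambda_{r+1}^{1/6}\delta^{-L})$. Balancing the two terms gives $\theta_1=1/(12L+6)$. $\square$

**Theorem 5.** *Assume the hypotheses of Section 2 and of this subsection. For every $\lambda>0$ there are $C,\theta>0$ such that, for all $r\ge1$, all $z\in\mathcal R$ and all admissible $u$,*

$$|J(z,u)-J^r(P^rz,u)|\le C\lambda_{r+1}^\theta.\tag{18}$$

*Consequently,*

$$\sup_{z\in\mathcal R}|v(z)-v^r(P^rz)|\le C\lambda_{r+1}^\theta\le C'e^{-\theta\pi\sqrt{3r/\kappa}}.$$

*A control that is $\eta$-optimal for the reduced problem is $(\eta+2C\lambda_{r+1}^\theta)$-optimal for the full problem.*

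*Proof.* Let $\Pi^r$ be the Ritz projection onto $\mathcal U^r$, and let $\tilde y$ solve (15) with initial value $\Pi^rz$. Testing with $\tilde y_t$ gives

$$\|\tilde y_t\|^2+\frac d{dt}\Big(\frac12\|\tilde y_x\|^2+\frac\mu4\|\tilde y^2-1\|^2\Big)=(ub,\tilde y_t).$$

Since $\Pi^rz$ is uniformly bounded in $H_0^1$,

$$\int_0^t\|\tilde y_t\|^2\,ds+\|\tilde y_x(t)\|^2\le C(1+t).$$

The same bound holds for $y$.

Put $e=y-\tilde y$ and $\rho=y-\Pi^ry$. As $y(t)\in\mathcal R$, we have $\|\rho(t)\|\le CE_r$. Test the error equation with $e-\rho\in\mathcal U^r$. By Ritz orthogonality, the diffusion term is $\|(e-\rho)_x\|^2\ge0$. Since $F'\le\mu$,

$$\frac12\frac d{dt}\|e\|^2\le\mu\|e\|^2+\big(\|e_t\|+\|F(y)-F(\tilde y)\|\big)\|\rho\|.$$

Gronwall's lemma and the energy bounds give $\|e(t)\|^2\le Ce^{2\mu t}(1+t)^{5/2}E_r$. The inequality $F'\le\mu$ also gives

$$\|\tilde y(t)-y^r(t)\|\le e^{\mu t}\|\Pi^rz-P^rz\|\le Ce^{\mu t}E_r.$$

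Testing (15) with $y^r$, and using $\int(y^r)^4\ge\|y^r\|^4$, bounds $\|y^r(t)\|$ uniformly in $r$ and $t$. With $\sigma=\min\{1,\lambda/(2\mu+2)\}$, we conclude that

$$\|y(t)-y^r(t)\|\le C\min\{1,e^{(\mu+1)t}E_r^{1/2}\}\le Ce^{\lambda t/2}E_r^{\sigma/2}.$$

Multiply by $e^{-\lambda t}$ and integrate. The Lipschitz property of $g$ and Lemma 6 give (18) with $\theta=\sigma\theta_1/2$. The remaining statements follow because (18) is uniform in $u$. $\square$

## 4 Examples

### 4.1 The semilinear test problem

The data of (1) are symmetric, and $\mathbf c^\nu=(-4\varepsilon,-4\varepsilon)$ for every constant control. Thus (I1) holds, and Theorems 2, 3 and 5 apply to any nonempty finite set of constant controls. In particular,

$$\lambda_k\asymp k^{-3/2}e^{-\pi\sqrt{3k}}.$$

For $u=0$, the left side of (14) is $-8\varepsilon/(j\pi)$ for every odd $j$. By Theorem 4, the uncontrolled trajectory alone is complete for all $\mu>0$ outside a discrete set. The next theorem removes the exceptional values by using more controls. The rescaling in its proof is the large-control limit of geometric control theory, see [1].

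**Theorem 6.** *Consider (1) with any $\varepsilon,\mu,T>0$. There is $p_0$ such that the snapshots of any $p\ge p_0$ distinct constant controls in $[-1,1]$ are complete. For these snapshots, Theorems 3 and 5 hold with $\mathcal U^r=\mathcal V^r$.*

*Proof.* After time is rescaled, the controls lie in a fixed compact interval $U\subset(-M,M)$. Choose $T_0\le T$ as in Lemma 2. For complex $|u|<M$, let $y(t;u)$ be the solution and let $S_u:L^2(0,T_0)\to Z$ be the operator in (5).

Suppose that the statement is false. Then, for arbitrarily large $p$, there are a set $U_p\subset U$ of $p$ points and a functional $\ell_p\in Z'$ of norm one such that $\ell_pS_u=0$ for all $u\in U_p$. Here we use that the sum of these ranges is closed, by Theorem 2.

*Step 1: one functional annihilates all trajectories.* Pick $u_p\in U_p$. Along a subsequence, $u_p\to u_*$. By Lemma 3,

$$\|\ell_pS_{u_*}\|\le\|S_{u_*}-S_{u_p}\|\to0.$$

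So $\ell_p$ tends to zero in norm on the range of $S_{u_*}$, which is closed and has finite codimension. A further subsequence therefore converges in norm to some $\ell$ with $\|\ell\|=1$.

Fix $t\le T_0$. Since $y(t;u)-y_0=S_u\mathbf 1_{(0,t)}$, the holomorphic function $u\mapsto\ell_p(y(t;u)-y_0)$ has at least $p$ zeros in $U$. These functions converge uniformly on $|u|<M$. By Hurwitz's theorem their limit vanishes identically:

$$\ell\big(y(t;u)-y_0\big)=0,\qquad0\le t\le T_0,\quad|u|<M.\tag{19}$$

*Step 2: it annihilates the odd powers of $b$.* For large $L$, put $\delta=L^{-2/3}$ and $\zeta(s)=\delta^{1/2}y(\delta s;u)$. Then

$$\zeta(s)=\delta^{1/2}e^{\delta sA}y_0+\int_0^se^{\delta(s-s')A}\Big(\delta\mu\zeta-\mu\zeta^3+\frac uLb\Big)\,ds'.$$

Since $b\in X$, Lemma 1(a) shows that this is a contraction on the unit ball of $C([0,s_0];X)$. The number $s_0$ and the contraction constant are uniform for small $\delta$ and complex $|u|<2L$. The solution is holomorphic in $u$. Once $\delta s_0\le T_0$, identity (19) therefore extends to $u=L$ for $t\le\delta s_0$. That is, $\ell(\zeta(s))=\delta^{1/2}\ell(y_0)$.

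Keep $u=L$ and let $L\to\infty$. The operators $e^{\delta sA}$ tend to the identity uniformly on compact subsets of $X$. Hence the fixed points converge in $C([0,s_0];X)$ to the solution of

$$\zeta'=b-\mu\zeta^3,\qquad\zeta(0)=0,$$

and this solution satisfies $\ell(\zeta(s))=0$. Its Taylor series in the algebra $X$ is

$$\zeta(s)=\sum_{j\ge0}(-\mu)^j\alpha_js^{3j+1}b^{2j+1},\qquad\alpha_0=1,\quad(3j+1)\alpha_j=\sum_{j_1+j_2+j_3=j-1}\alpha_{j_1}\alpha_{j_2}\alpha_{j_3}\quad(j\ge1).$$

All the $\alpha_j$ are positive, so $\ell(b^{2j+1})=0$ for every $j\ge0$.

*Step 3: the odd powers of $b$ span a dense subspace of $Z$.* For $x\in D$, the arguments of $x$ and $1-x$ have opposite signs and modulus at most $\pi/4$. Thus $|\arg b|\le\pi/4$ in $D$, and $\operatorname{Re}b^2\ge0$ on $\overline D$.

For $\eta>0$, let $h_\eta(\xi)=\xi\sqrt{\xi^2+\eta}$. By Runge's theorem, $h_\eta(b)$ is a limit of odd polynomials in $b$, uniformly near $\overline D$. Hence $\ell(b^{2j}h_\eta(b))=0$.

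In the sector $|\arg\xi|\le\pi/4$ we have $|\xi^2+\eta|\ge|\xi|^2$. Therefore

$$h_\eta''(\xi)=\frac{3\xi}{(\xi^2+\eta)^{1/2}}-\frac{\xi^3}{(\xi^2+\eta)^{3/2}}$$

is bounded by $4$, and it tends to $2$ for $\xi\ne0$ as $\eta\to0$. Similarly, $h_\eta'(\xi)\to2\xi$ boundedly on bounded sets. By dominated convergence, $h_\eta(b)\to b^2$ in $X$. So $\ell$ also vanishes on the positive even powers of $b$.

The powers $b^m$, $m\ge1$, span all symmetric polynomials that vanish at the endpoints. These are dense in $Z$, so $\ell=0$. This contradicts $\|\ell\|=1$. $\square$

### 4.2 The role of the hypotheses

The incompatibility condition cannot be omitted. Take the cubic reaction with $b=y_0=\sin3\pi x$. Every snapshot lies in the closed span of the functions $\sin3j\pi x$, whatever the control. Infinitely many sines in $Z$ are orthogonal to all the snapshots, so the conclusion of Theorem 2 fails.

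The space $W$ cannot always be omitted either. Take $F=0$, $b=y_0=2x(1-x)$ and the single control $u=\varepsilon\pi^2$. Then (I1) holds, but

$$(y_t(0),\sin\pi x)=-\frac{8\varepsilon}\pi+\frac{8u}{\pi^3}=0.$$

Every time derivative is therefore orthogonal to $\sin\pi x$, and the snapshots are not complete.

The other two tests in [6] are outside our hypotheses. One has a discontinuous actuator, and the other is posed in two space dimensions.

## 5 Conclusions

For one-dimensional equations with analytic data satisfying (I1) or (I2), the short-time derivative snapshots generate a fixed Bergman–Sobolev space up to finite codimension. This determines the exact order of the POD eigenvalues on every interval $[0,T]$ where the trajectories are bounded. It also shows that the POD spaces, supplemented by finitely many polynomials, are optimal for that space up to a constant.

For the cubic equation, it follows that these spaces approximate every admissible controlled trajectory, and the reduced value function converges root-exponentially on the reachable set. For problem (1), sufficiently many constant controls make the supplementary polynomials unnecessary. The smallest sufficient number of controls and the best exponent $\theta$ in Theorem 5 remain open.
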